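# WHICH SET-VALUED MAPS ARE IMPLICIT MAPS?

Claude

*Autonomous unpublished manuscript*

Consider real Banach spaces $P$ and $X$, a Lipschitz map $f:P\times X\to\mathbb R^k$, and the *implicit map*

$$G(p):=\{x\mid f(p,x)=0\}.$$

N. D. Yen [13, Theorem 3.1] proved that $G$ is pseudo-Lipschitz when the maps $f(p,\cdot)$ have prederivatives, in the sense of P. H. Sach [12], with Banach constants bounded away from zero. It is now known that metric regularity of these maps, uniformly in $p$, is enough (see [3, 4, 7]). We ask the converse question: which set-valued maps arise in this way? For inclusions there is nothing to ask, since $G$ is the implicit map of $0\in x-G(p)$. For equations one expects severe restrictions, because in the smooth case each $G(p)$ is a manifold of codimension $k$.

The closest earlier results concern a single value $G(p)$, that is, a fibre of a Lipschitz quotient map [1]. Such a map of the plane onto itself has finite fibres [1, 8]. For maps $\mathbb R^N\to\mathbb R$, B. Randrianantoanina [11] showed that a fibre has finitely many components, each of which separates the space, and she described the fibres for $N=2$. M. Csörnyei [2] constructed a map $\mathbb R^3\to\mathbb R^2$ with a fibre containing a plane. We know of no characterization of the possible fibres when $\dim X\ge3$, with or without a parameter.

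Section 2 answers the question for equations that are globally metrically regular, uniformly in $p$, provided that $k\ge3$ and $\dim X\ge k+3$. Their implicit maps are exactly the Lipschitz maps whose values are nonempty, closed and nowhere dense, with complements satisfying a uniform twisted cone condition (Theorem 2.1). This condition does not involve $k$. It is not sufficient for $k\le2$. For $k=1$ and $\dim X\ge3$ we determine what must be added (Theorem 2.2).

Section 3 deals with the prederivative condition of [13], which turns out to be more restrictive. For $k\ge3$ and $N\ge k+4$, every Lipschitz map whose values are nonempty closed subsets of a fixed subspace of codimension two in $\mathbb R^N$ is the implicit map of $k$ equations satisfying this condition everywhere (Theorem 3.1). Neither the number three nor the codimension two can be lowered. Section 4 gives applications to fibres of Lipschitz quotient maps.

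## 1. PRELIMINARIES

**1.** The space $\mathbb R^k$ carries the Euclidean norm $|\cdot|$, and $P\times X$ carries the sum norm. We write $d[x,Z]$ for the distance from a point to a set, $\bar B$ for the closed unit ball, and $I=[0,1]$. A vector $b$ is *admissible* at $\theta\in I^k$ if $\theta+sb\in I^k$ for small $s>0$.

A set-valued map $G:P\to X$ is called *Lipschitz* if its values are nonempty and closed and, for some $l$, we have $G(p)\subset G(p')+l\|p-p'\|\bar B$ for all $p,p'$.

DEFINITION 1.1, [12, 13]. Let $t:X\to\mathbb R^k$ be a positively homogeneous, upper semicontinuous set-valued map, and put $c_t(v,h)=\sup\{\langle v,y\rangle\mid y\in t(h)\}$. The *Banach constant* of $t$ is

$$C(t)=-\sup_{|v|=1}\ \inf_{\|h\|\le1}c_t(v,h).$$

We call $t$ a *prederivative* of $\varphi:X\to\mathbb R^k$ at $x$ if, for each $\varepsilon>0$ and all sufficiently small $h$,

$$\langle v,\varphi(x+h)-\varphi(x)\rangle\le c_t(v,h)+\varepsilon\|h\|\qquad(|v|\le1).\tag{1.1}$$

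DEFINITION 1.2. A Lipschitz map $\varphi:X\to\mathbb R^k$ is *regular* with constant $\gamma>0$ if

$$d[x,\varphi^{-1}(y)]\le\gamma^{-1}|y-\varphi(x)|\qquad(x\in X,\ y\in\mathbb R^k).\tag{1.2}$$

It is *S-regular* with constant $\gamma$ if at every point it has a prederivative $t$ with $C(t)\ge\gamma$. A Lipschitz map $f:P\times X\to\mathbb R^k$ is regular (S-regular) if all the maps $f(p,\cdot)$ are so, with one constant.

Regular maps $\varphi$ are the Lipschitz quotient maps of [1]. An S-regular $f$ satisfies all the hypotheses of [13, Theorem 3.1] at each of its zeros.

DEFINITION 1.3. A nonempty closed set $Z\subset X$ has *property (J)* with constant $a\in(0,1]$ if it is nowhere dense and every $x\notin Z$ is the initial point of a 1-Lipschitz path $\chi:[0,\infty)\to X$ such that

$$d[\chi(s),Z]\ge as\qquad(s\ge0).$$

This is the twisted cone condition which defines John domains [9], with the centre at infinity. Up to the values of the constants, none of these notions changes under an equivalent renorming of $P$ or $X$.

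**2.** We say that a Lipschitz map $\varphi:X\to\mathbb R^k$ *ascends at rate* $\gamma>0$ at $x$ if for each unit vector $v$ there are $h_s\in\bar B$ such that

$$\langle v,\varphi(x+sh_s)-\varphi(x)\rangle\ge\gamma s$$

for all small $s>0$. It ascends *along rays* if $h_s$ can be taken independent of $s$.

LEMMA 1.1. *If $\varphi$ has a prederivative at $x$ with $C(t)>\gamma$, then it ascends there along rays at rate $\gamma$. If $\dim X<\infty$ and $\varphi$ ascends along rays at rate $\gamma$ at $x$, then it has a prederivative there with $C(t)\ge\gamma$.*

*Proof.* For the first assertion, choose $h\in\bar B$ with $c_t(-v,h)<-\gamma$ and apply (1.1) to $-v$ and $sh$.

For the second, let $t(h)$ be the set of cluster points of $(\varphi(x+sh)-\varphi(x))/s$ as $s\downarrow0$. The map $t$ is positively homogeneous and Lipschitz, and $C(t)\ge\gamma$. For each $h$ we have $d[(\varphi(x+sh)-\varphi(x))/s,\,t(h)]\to0$. These functions of $h$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. This gives (1.1). ∎

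The first case of the next lemma is proved by the variational argument used in [13].

LEMMA 1.2. *Suppose that a Lipschitz map $\varphi$ ascends at rate $\gamma$ at every point outside $Z=\varphi^{-1}(0)$. Then (1.2) holds in each of the following cases:*

*(a) $\varphi$ ascends at rate $\gamma$ at the points of $Z$ as well;*

*(b) $k\ge2$ and $Z$ is nowhere dense;*

*(c) $k=1$ and $\varphi$ takes both signs in every neighbourhood of every point of $Z$.*

*Proof.* Fix $x$, $y$ and $\gamma'\in(0,\gamma)$. Ekeland's principle [5] gives a point $\bar x$ which minimizes $|\varphi(\cdot)-y|+\gamma'\|\cdot-\bar x\|$ and satisfies

$$|\varphi(\bar x)-y|+\gamma'\|\bar x-x\|\le|\varphi(x)-y|.$$

Suppose that $\varphi(\bar x)\ne y$ and that $\varphi$ ascends at $\bar x$. Taking $v$ in the direction of $y-\varphi(\bar x)$, we get $|\varphi(\bar x+sh_s)-y|\le|\varphi(\bar x)-y|-\gamma s+O(s^2)$, which contradicts minimality. This settles (a).

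In all cases the argument proves (1.2) when $y=0$. It also does so when $|\varphi(x)-y|<|y|$, because then $\bar x\notin Z$. By subdivision, (1.2) follows whenever the segment $[\varphi(x),y]$ misses $0$.

In case (b), two nonzero points can be joined by a broken line which misses $0$ and has length arbitrarily close to their distance. Hence (1.2) holds for $x\notin Z$, and by continuity for all $x$. In case (c), a point $x\in Z$ is a limit of points where $\varphi$ has the sign of $y$, so (1.2) holds on $Z$. When $\varphi(x)y<0$, we pass first from $x$ to $Z$ and then to $\varphi^{-1}(y)$. ∎

In particular, S-regular maps are regular.

**3.** We shall need two auxiliary maps. The first passes continuously from one variable to another without losing regularity. For $\alpha,\beta\in I$ and $r\in\mathbb R$, put

$$m(\alpha,\beta,r)=\frac{\alpha+\beta}{2}+\frac{|\alpha-\beta-r|-|\alpha-\beta+r|}{4}.$$

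This number lies between $\alpha$ and $\beta$, and is $\frac12$-Lipschitz in $r$. It equals $\alpha$ for $r\le-1$ and $\beta$ for $r\ge1$.

LEMMA 1.3. *Let $\dot r\in\mathbb R$, and let $\dot m$ be admissible at $m(\alpha,\beta,r)\in I$. There is a vector $(\dot\alpha,\dot\beta)$, admissible at $(\alpha,\beta)$, such that $|\dot\alpha|,|\dot\beta|\le2|\dot m|+|\dot r|$ and, for small $s>0$,*

$$m(\alpha+s\dot\alpha,\ \beta+s\dot\beta,\ r+s\dot r)=m(\alpha,\beta,r)+s\dot m.$$

*Proof.* The function $m$ is piecewise affine, with pieces $\alpha$, $\beta$ and $(\alpha+\beta\pm r)/2$. Increase $\alpha$ and $\beta$ at unit speed, stopping each when it reaches $1$. Then $m$ increases at speed at least $\frac12$ as long as $m<1$. The same holds downwards as long as $m>0$.

Fix one small $s>0$ and apply this observation with $r+s\dot r$ in place of $r$. The intermediate value theorem gives the equality and the bound for this $s$. Near $(\alpha,\beta,r)$ the increment of $m$ is a positively homogeneous function of the increment of its argument. So the equality persists for all smaller $s$. ∎

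The second map is the source of the restriction $k\ge3$. It is obtained from the Hopf map, the classical example of an open map with an isolated zero (see [10]).

LEMMA 1.4. *For $k\ge3$ there are a Lipschitz map $\Psi:I^k\to S^{k-1}$ and a number $\kappa>0$ with the following properties:*

*1. If $\theta\in I^k$, $v\perp\Psi(\theta)$ and $|v|\le1$, there is an admissible $b$ with $|b|\le1$ and $\Psi(\theta+sb)=\Psi(\theta)+s\kappa v+o(s)$.*

*2. The diameter of $\Psi(\partial I^k)$ is at most $1/(2\sqrt k)$.*

*Proof.* Define $H:\mathbb C^2\times\mathbb R^{k-3}\to\mathbb R^k$ by

$$H(z,u)=\left(\frac{2z_1\bar z_2}{|z|},\ \frac{|z_1|^2-|z_2|^2}{|z|},\ u\right),\qquad H(0,u)=(0,0,u).$$

This map is Lipschitz, positively homogeneous, surjective and norm-preserving. It is a smooth submersion where $z\neq0$. At the points with $z=0$ its directional derivative is $H$ itself. By homogeneity in $z$, there is $C$ such that each equation $H'(\xi;\dot\xi)=v$ has a solution with $|\dot\xi|\le C|v|$. If $\xi\in S^k$ and $v\perp H(\xi)$, then $\dot\xi$ is tangent to $S^k$.

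Let $\xi_0=((1,0),0)$, and let $\pi:S^k\setminus\{-\xi_0\}\to\mathbb R^k$ be the stereographic projection. Rotate $\mathbb R^k$ so that the kernel of the derivative of $H\circ\pi^{-1}$ at $0$ is spanned by $(1,\dots,1)$. Choose $r>0$ so small that, on the cube $\|y\|_\infty\le r$, this kernel is spanned by a vector with all coordinates in $[\frac12,2]$. We also require the image of the cube to have diameter at most $1/(2\sqrt k)$. Put

$$Q=S^k\setminus\pi^{-1}\{y\mid \|y\|_\infty<r\}.$$

For $\xi\in Q$ and $v\perp H(\xi)$ there is a curve in $Q$, starting at $\xi$ with speed at most $C'|v|$, whose image under $H$ has initial velocity $v$. At interior points this has just been shown. At a boundary point some coordinate of $y=\pi(\xi)$ satisfies $|y_i|=r$. Adding a kernel vector to a preimage of $v$, we obtain a preimage $\dot y$ with $\dot y_i=0$. The curve $\pi^{-1}(y+s\dot y)$ then stays in $Q$.

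Set $\Lambda(\theta)=\pi^{-1}(r\theta/\|\theta\|_\infty^2)$ and $\Lambda(0)=-\xi_0$. In the opposite stereographic chart this map reads $\theta\mapsto\theta\|\theta\|_\infty^2/(r|\theta|^2)$. It is therefore a bi-Lipschitz map of $[-1,1]^k$ onto $Q$. Let $\Psi=H\circ\Lambda$, with the cube rescaled to $I^k$. Property 2 is clear.

Pull one of the above curves back to a curve $\theta_s$, and take a cluster point $b$ of $(\theta_s-\theta)/s$. Then $b$ is admissible and $|b|\le C''|v|$. Being Lipschitz and semialgebraic, $\Psi$ has one-sided directional derivatives, so $\Psi'(\theta;b)=v$. Property 1 follows with $\kappa=1/C''$. ∎

## 2. IMPLICIT MAPS OF REGULAR EQUATIONS

THEOREM 2.1. *Let $k\ge3$ and $k+3\le\dim X\le\infty$. For a set-valued map $G:P\to X$ the following are equivalent:*

*(a) $G$ is the implicit map of a regular map $f:P\times X\to\mathbb R^k$;*

*(b) $G$ is Lipschitz, and its values have property (J) with a common constant.*

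We shall take $f=R\,\Psi(\theta)$, where $R$ is comparable to $d[x,G(p)]$ and $\theta$ oscillates rapidly in $I^k$. The use of zigzag functions on widely separated scales is familiar from convex integration [6]. The difficulty is that we must be able to raise and lower $R$ at every point while keeping $\theta$ almost fixed, and that everything must be Lipschitz in $p$. To achieve this we make $\theta$ ignore each of its fast variables in turn, according to the value of one further coordinate.

The construction will be used three times, so we state it separately. Let $k\ge0$ and $M\ge k+3$. Let $X=\mathbb R^M\times X'$, with points $x=(x_0,\dots,x_{M-1},x_M)$, $x_M\in X'$, and norm $\|x\|=\sum_i\|x_i\|$. Suppose that $\rho,D:P\times X\to[0,\infty)$ are 1-Lipschitz, and put $\Omega=\{\rho>0\}$. Assume that, for some $c\in(0,1]$,

$$c\rho\le D\le\rho.\tag{2.1}$$

Assume also that, for each $(p,x)\in\Omega$ and each of the functions $U=D$ and $U=-\rho$, there is $y\in X$ with

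$$\|y-x\|\le\frac{\rho(p,x)}{20},\qquad U(p,y)\ge U(p,x)+\frac{c\,\rho(p,x)}{20}.\tag{2.2}$$

Call a map $g$ on $\Omega$ *$\rho$-Lipschitz* if it is bounded and, for some $C$, satisfies $|g(z)-g(z')|\le C\|z-z'\|/\rho(z)$ whenever $\|z-z'\|\le\rho(z)/2$. In that case $\rho g$, extended by zero, is Lipschitz on $P\times X$. Indeed, for the remaining pairs we have $\rho(z)+\rho(z')\le5\|z-z'\|$.

When a point $(p,x)$ is fixed, functions written without arguments are evaluated there, and $\Delta g=g(p,x+sh)-g(p,x)$. Inequalities involving $s$ are asserted for all sufficiently small $s>0$.

PROPOSITION 2.1. *Put $K=16/c$. For each $\eta>0$ there are maps $R:\Omega\to\mathbb R$ and $\theta:\Omega\to I^k$ such that $R/\rho$ and $\theta$ are $\rho$-Lipschitz, $\rho/2\le R\le K\rho$, and the following hold at every $(p,x)\in\Omega$:*

*1. For each $b$ admissible at $\theta$ with $|b|\le1$, there is $h$, independent of $s$, with*

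$$\|h\|\le\eta,\qquad|R\,\Delta\theta-sb|\le\eta s,\qquad|\Delta R|\le\eta s.$$

*2. For each choice of sign there is $h$ with*

$$\|h\|\le K,\qquad\pm\Delta R\ge s,\qquad R|\Delta\theta|\le\eta s.$$

*This $h$ may depend on $s$, but does not if $X'=\{0\}$.*

*3. Suppose that $X'=\{0\}$, that $M\ge k+4$, and that $\rho(p,\cdot)$ and $D(p,\cdot)$ do not depend on $x_{M-1}$ on the ball $x+\frac\rho3\bar B$. Then the vectors in 1 and 2 satisfy $h_{M-1}=0$.*

*Proof.* Put $q=k+1$ and $n=k+2$. Let $\lambda$ be a large odd integer, and set

$$\mu=1/\log\lambda,\qquad\delta=\mu/(5\lambda).$$

A small $\varepsilon>0$ will be chosen after $\lambda$. Constants implied by $O(\cdot)$ depend only on $c$ and $M$. We write $e_0,\dots,e_{M-1}$ for the basis of $\mathbb R^M$, and $\zeta(u)=d[u,2\mathbb Z]$ for $u\in\mathbb R$.

*Step 1. The oscillating map.* For $j\in\mathbb Z$, let $[j]\in\{1,\dots,n\}$ be its residue modulo $n$, and put

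$$z_j(x)=\zeta\big(x_{[j]}/(\varepsilon\lambda^j)\big).$$

Index the coordinates of $I^q$ modulo $q$. For $\tau\in[j-1,j]$, define $\Theta(x,\tau)\in I^q$ by

$$\Theta_j=m\big(z_j,\ z_{j+q},\ 4(\tau-j)+2\big),\qquad\Theta_l=z_l\quad(j<l<j+q).$$

When $|\tau-j|\le\frac14$, on either side of $j$, the coordinates of $\Theta$ are $z_{j+1},\dots,z_{j+q}$. Thus $\Theta$ is well defined and 2-Lipschitz in $\tau$. Moreover, for $1\le i\le n$,

$$\Theta(\cdot,\tau)\text{ does not depend on }x_i\quad\text{if }d[\tau,i+n\mathbb Z]\le\tfrac14.\tag{2.3}$$

For $u\in\mathbb R$ and $\sigma\in[j,j+1]$, put

$$T(u,\sigma)=\sigma+n(j+1-\sigma)\,\zeta\Big(\frac u{\delta\lambda^j}\Big)+n(\sigma-j)\,\zeta\Big(\frac u{\delta\lambda^{j+1}}\Big).$$

Then $\sigma\le T\le\sigma+n$, and $T$ is $(n+1)$-Lipschitz in $\sigma$. In $u$ it is piecewise affine, with slopes of size at most $n\lambda^{1-\sigma}/\delta$. Since $\lambda$ is odd, $T(\cdot,\sigma)$ takes the values $\sigma$ and $\sigma+n$ alternately at the multiples of $\delta\lambda^{j+1}$.

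On $\Omega$ we now define

$$\sigma=\log_\lambda\rho,\qquad\tau=T(x_0,\sigma),\qquad(\theta,w)=\Theta(x,\tau)\in I^k\times I.$$

The preceding bounds show that $(\theta,w)$ is $\rho$-Lipschitz.

Fix $(p,x)\in\Omega$. Let $e\in\{0,e_0,-e_0\}$, and let $\beta$ be admissible at $(\theta,w)$ with $|\beta|\le2/\rho$. We claim that there is $h'\in\operatorname{span}(e_1,\dots,e_n)$ with $\|h'\|\le\mu$ such that, for $h=e+h'$,

$$|\Delta(\theta,w)-s\beta|=O(\mu s/\rho).\tag{2.4}$$

First keep $\sigma$ frozen. Along $x+se$ the number $\tau$ then changes at a constant velocity $\dot\tau$, with $|\dot\tau|\le n\lambda/(\delta\rho)$, and stays in one interval $[j-1,j]$. By Lemma 1.3 there are admissible velocities of $z_j,\dots,z_{j+q}$, of size $O(|\beta|+|\dot\tau|)$, for which $\Theta$ changes by exactly $s\beta$. These $n$ functions depend on distinct coordinates, and their scales are at most $\varepsilon\lambda^{2n}\rho$. The velocities are therefore produced by a vector $h'$ with

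$$\|h'\|=O\big(\varepsilon\lambda^{2n}(1+\lambda/\delta)\big).$$

We choose $\varepsilon$ so that $\|h'\|\le\mu$. Finally, $|\Delta\sigma|\le2\mu s\|h\|/\rho$, so releasing $\sigma$ causes only the error allowed in (2.4).

By the same estimate of $\Delta\sigma$, (2.4) holds with $\beta=0$ when $h$ is a unit vector of the $i$-th factor of $X$, provided that either $i>n$, or $1\le i\le n$ and the condition in (2.3) is met.

*Step 2. Penalties.* For $1\le i\le n$, put

$$E_i(p,x)=\min_{u\in\mathbb R}\big\{|u-x_0|+\mu\rho\,d[T(u,\sigma),\,i+n\mathbb Z]\big\}.$$

For the other indices $i\in\{0,\dots,M\}$, put $E_i=0$. The expression in braces is 1-Lipschitz in $x_0$. As a function of $\rho$, with $\sigma=\log_\lambda\rho$, it is $O(\mu)$-Lipschitz.

Within distance $\delta\lambda\rho$ of $x_0$, the function $T(\cdot,\sigma)$ takes every value in $[\sigma,\sigma+n]$. Consequently

$$0\le E_i\le\mu\rho/5.\tag{2.5}$$

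In particular, if the minimum is attained at $u=x_0$, then the condition in (2.3) is met.

*Step 3. Raising a function while $(\theta,w)$ stays almost fixed.* Introduce the norms $\|g\|_i=\|g\|-\frac12\|g_i\|$ for $0\le i\le M$. Let $U$ be $D$ or $-\rho$, and set

$$\Phi_i(y;p,x)=U(p,y)-\frac c2\|y-x\|_i-4\Big(\|y-x\|_i-\frac{\rho(p,y)}{16}\Big)_+-6E_i(p,x),$$

$$V(p,x)=\sup\{\Phi_i(y;p,x)\mid y\in X,\ 0\le i\le M\}.$$

Write $g=y-x$. Since $\|g\|_i\ge\frac12\|g\|$ and $\rho(p,y)\le\rho+\|g\|$, we have

$$\Phi_i\le U+\|g\|,\qquad\Phi_i\le U+\frac\rho4-\frac34\|g\|.\tag{2.6}$$

For the point $y$ in (2.2), the term $(\cdot)_+$ vanishes. Using this point with $i=0$, we find

$$U+\frac{c\rho}{40}\le V\le U+\frac\rho4.\tag{2.7}$$

The function $V$ is $O(1)$-Lipschitz on $\Omega$, because each $\Phi_i(y;\cdot)$ is.

We show that at each $(p,x)\in\Omega$ there is $h$ with

$$\|h\|\le2,\qquad\Delta V\ge\big(c/4-O(\mu)\big)s,\qquad|\Delta(\theta,w)|=O(\mu s/\rho).\tag{2.8}$$

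Choose an index $i$ and a sequence of points $y$ along which $\Phi_i(y;p,x)\to V$. By (2.6) and (2.7), eventually $\|g\|\ge c\rho/50$. If $g_j$ is the largest component of $g$, then

$$V\ge\Phi_j\ge\Phi_i+\frac c4\big(\|g_j\|-\|g_i\|\big)-6E_j,\qquad\|g_j\|\ge\frac{c\rho}{50(M+1)}.$$

By (2.5), the norms $\|g_i\|$ eventually stay away from zero, provided $\mu$ is small in terms of $c$ and $M$. If $i<M$, pass to a subsequence on which $g_i$ has constant sign. For each small $s$, take a term $y$ of the sequence with $\Phi_i\ge V-s^2$. It suffices to raise $\Phi_i(y;p,\cdot)$ by $(c/4-O(\mu))s$. There are two cases.

Suppose that $1\le i\le n$ and that the minimum defining $E_i$ is attained at some $u\ne x_0$. Let $e=\operatorname{sign}(u-x_0)e_0$, and take $h=e+h'$ from Step 1 with $\beta=0$. The term $-6E_i$ gains at least $(6-O(\mu))s$. The other terms lose at most $5(1+\mu)s$. This proves (2.8).

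Otherwise, let $e$ be the unit vector $g_i/\|g_i\|$ of the $i$-th factor. If $i=0$, take $h=e+h'$ from Step 1 with $\beta=0$. If $i\ne0$, take $h=e$. By Steps 1 and 2, the last estimate in (2.8) holds. The norm $\|y-x\|_i$ decreases by at least $(\frac12-\mu)s$. The function $E_i$ changes by $O(\mu s)$, since either it vanishes identically or $x_0$ is not moved. Again (2.8) follows.

The vector $h$ depends on $s$ only if $i=M$, and this cannot happen when $X'=\{0\}$. Under the assumptions of assertion 3, (2.6) shows that the supremum is attained, at a point with $\|g\|\le\rho/3$. We then use a constant sequence. Here $g_{M-1}=0$, since otherwise replacing this coordinate by zero would increase $\Phi_i$. Hence $i\ne M-1$ and $h_{M-1}=0$.

*Step 4. The function $R$.* Let $V^+$ and $V^-$ be the functions obtained from $U=D$ and $U=-\rho$, respectively. Put

$$R^+=\frac2cV^+,\qquad R^-=-V^-,\qquad R=(1-w)R^-+wR^+.$$

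By (2.1) and (2.7), $\frac34\rho\le R^-\le\rho$ and $2\rho\le R^+\le3\rho/c$. Thus $R$ has the stated bounds and $R/\rho$ is $\rho$-Lipschitz. For bounded $h$,

$$\Delta R=(1-w)\Delta R^-+w\Delta R^++(R^+-R^-)\Delta w+o(s).\tag{2.9}$$

Assertion 1 follows from (2.4) and (2.9) with $e=0$ and $\beta=(b/R,0)$, once $\mu$ is small enough.

To raise $R$ when $w<1$, use (2.4) with $e=0$ and $\beta=(0,1/\rho)$. This gives $\Delta R\ge(1-O(\mu))s$. When $w=1$, use (2.8) for $V^+$. To lower $R$, use $\beta=(0,-1/\rho)$ when $w>0$, and (2.8) for $V^-$ when $w=0$. For small $\mu$, all four cases give

$$\|h\|\le2,\qquad\pm\Delta R\ge cs/8,\qquad R|\Delta\theta|=O(\mu s).$$

Rescaling $h$ by $8/c$ and taking $\mu$ small enough, we obtain assertion 2. Assertion 3 follows from the end of Step 3, because $n<M-1$ under its assumptions. ∎

*Proof of Theorem 2.1.* (a) ⇒ (b). This is a path-lifting argument as in [1], and it is valid for every $k\ge1$. Let $L$ be a Lipschitz constant of $f$. By (1.2), each $G(p)$ is nonempty, closed and nowhere dense. For $x\in G(p)$ we have $d[x,G(p')]\le L\|p-p'\|/\gamma$, so $G$ is Lipschitz.

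Let $y=f(p,x)\ne0$ and $r=\gamma|y|/(2L)$. Starting from $x^0=x$, choose points $x^j$ with

$$f(p,x^j)=y+jr\frac y{|y|},\qquad\|x^{j+1}-x^j\|\le\frac{2r}\gamma.$$

The polygonal path with $\chi(2jr/\gamma)=x^j$ is 1-Lipschitz. Between $x^j$ and $x^{j+1}$ it satisfies

$$|f(p,\chi(s))|\ge|y|+(j+1)r-2Lr/\gamma\ge\gamma s/2.$$

Hence property (J) holds with $a=\gamma/(2L)$.

(b) ⇒ (a). After renorming, $X$ has the form used in Proposition 2.1 and $\rho(p,x)=d[x,G(p)]$ is 1-Lipschitz. Define

$$D(p,x)=\sup_\chi\ \inf_{s\ge0}\Big\{\rho(p,\chi(s))-\frac{as}2\Big\},$$

where $\chi$ ranges over all 1-Lipschitz paths starting at $x$. Clearly $D\le\rho$. Along a path given by (J),

$$\rho(p,\chi(s))\ge\max\{as,\rho-s\}\ge\Big(1-\frac a4\Big)as+\frac a4(\rho-s)\ge\frac{as}2+\frac{a\rho}4.$$

So $D\ge a\rho/4$ on the dense set $\Omega$. Translating paths shows that $D$ is 1-Lipschitz. Thus (2.1) holds with $c=a/4$.

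To obtain (2.2) for $D$, follow an almost optimal path for time $\rho/20$ and use its remainder as a competitor. To obtain it for $-\rho$, move a distance $\rho/20$ towards an almost nearest point of $G(p)$.

Take $R$ and $\theta$ from Proposition 2.1, and put $\psi=\Psi(\theta)$. Define $f=R\psi$ on $\Omega$ and $f=0$ elsewhere. Then $f$ is Lipschitz and its implicit map is $G$. On $\Omega$,

$$\Delta f=(\psi+\Delta\psi)\Delta R+R\,\Delta\psi.\tag{2.10}$$

Let $L_0$ be a Lipschitz constant of $\Psi$. Given a unit vector $v$, let $v'$ be its component orthogonal to $\psi$. If $|v'|\le\frac12$, use assertion 2 with the sign of $\langle v,\psi\rangle$. This gives

$$\langle v,\Delta f\rangle\ge(\tfrac12-L_0\eta)s.$$

If $|v'|>\frac12$, take the vector $b$ which Lemma 1.4 assigns to $v'$, and use assertion 1. This gives

$$\langle v,\Delta f\rangle\ge\big(\kappa/4-(L_0+1)\eta\big)s-o(s).$$

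For small $\eta$, therefore, $f(p,\cdot)$ ascends at a fixed rate at every point outside $G(p)$. Lemma 1.2(b) shows that $f$ is regular. ∎

For one equation we must add a condition on signs.

THEOREM 2.2. *Let $\dim X\ge3$. A set-valued map $G$ is the implicit map of a regular $f:P\times X\to\mathbb R$ if and only if it satisfies condition (b) of Theorem 2.1 and the following one:*

*(c) On the complement of the graph of $G$ there is a continuous function $\varsigma$ with values $\pm1$ such that $\varsigma(p,\cdot)$ takes both values in every neighbourhood of every point of $G(p)$.*

*Proof.* Necessity of (b) was shown above, and for (c) we take $\varsigma=\operatorname{sign}f$. Conversely, define $\rho$ and $D$ as above and apply Proposition 2.1 with $k=0$. The function $\varsigma$ is constant on each ball contained in $\Omega$, so it is $\rho$-Lipschitz. Hence $f=\varsigma R$, extended by zero, is Lipschitz. It is regular by assertion 2 and Lemma 1.2(c). ∎

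A single point has property (J). The next statement therefore shows that Theorem 2.1 fails for $k\le2$.

PROPOSITION 2.2. *If $k\le2$ and $\dim X\ge3$, no regular map $\varphi:X\to\mathbb R^k$ has exactly one zero.*

*Proof.* Suppose $\varphi^{-1}(0)=\{0\}$. Then $\gamma\|x\|\le|\varphi(x)|\le L\|x\|$. For $k=1$, surjectivity contradicts the connectedness of $X\setminus\{0\}$.

For $k=2$, identify $\mathbb R^2$ with $\mathbb C$. As $X\setminus\{0\}$ is simply connected, $\varphi$ has a continuous argument $A$ there. Any two points of the shell $1/L\le\|x\|\le1/\gamma$ can be joined within it by a path of uniformly bounded length. So $A$ is bounded on $\{|\varphi|=1\}$.

Let $r=\gamma/(4L)$. For each $x$ in this set, (1.2) gives $x'$ with $\varphi(x')=e^{ir}\varphi(x)$ and $\|x'-x\|\le1/(2L)$. The image of $[x,x']$ stays within $\frac12$ of $\varphi(x)$, so $A(x')=A(x)+r$. This contradicts boundedness. ∎

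## 3. IMPLICIT MAPS UNDER THE PREDERIVATIVE CONDITION

By Lemma 1.1, S-regularity requires ascent along rays at the zeros too. Two free coordinates are enough to arrange this.

THEOREM 3.1. *Let $k\ge3$ and $N\ge k+4$, and let $G:P\to\mathbb R^{N-2}$ be a Lipschitz set-valued map. There is an S-regular map $f:P\times\mathbb R^N\to\mathbb R^k$ such that*

$$\{x\mid f(p,x)=0\}=G(p)\times\{(0,0)\}\qquad(p\in P).$$

*Proof.* Give $\mathbb R^N$ the $\ell_1$-norm and write $x=(\xi,u_1,u_2)$. Rescale the norm of $P$ so that $G$ has constant $1$. Put

$$\rho=D=\max\big\{d[\xi,G(p)]+|u_1|,\ |u_2|\big\}.$$

Each entry of this maximum can be raised at unit speed, and lowered at unit speed while it is positive. So (2.1) and (2.2) hold with $c=\frac12$. Take $R$ and $\theta$ from Proposition 2.1, with $M=N$ and with $\eta\le1$ to be chosen below.

We first add a variable to $\Psi$. Let $A=\{4,8,\dots,8k\}$ and fix $\psi_*\in\Psi(\partial I^k)$. Choose a Lipschitz path $\mathcal O:\mathbb R\to SO(k)$ which is constant on $(-\infty,4]$, on $[8k,\infty)$, and on each interval $[j-\frac32,j+\frac32]$ with $j\in A$. We require the vectors $\mathcal O(j)\psi_*$, $j\in A$, to be the $2k$ signed coordinate vectors. Define

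$$\hat\Psi(\theta,\omega)=\mathcal O(\omega)\,\Psi\big(\min\{\theta_1,d[\omega,A]\},\theta_2,\dots,\theta_k\big).$$

This map has a Lipschitz constant $L_1\ge1$.

Property 1 of Lemma 1.4 holds for $\hat\Psi$, with a direction $(b,\dot\omega)$ such that $b$ is admissible and $|b|,|\dot\omega|\le1$. Indeed, if $d[\omega,A]>1$, take $\dot\omega=0$. Otherwise $\mathcal O$ is constant near $\omega$. We then give the required velocity of the minimum to each of $\theta_1$ and $d[\omega,A]$ that attains it, and keep fixed one that does not.

For a small $\nu>0$ with $(8k+1)\nu\le\frac13$, set

$$\omega=\frac{u_2}{\nu\rho},\qquad\psi=\hat\Psi(\theta,\omega),\qquad f=R\psi$$

on $\Omega$, and $f=0$ elsewhere. Since $\omega$ is $\rho$-Lipschitz, $f$ is Lipschitz. It has the required zeros. By Lemma 1.1, it remains to prove ascent along rays at a fixed rate. Let $v$ be a unit vector.

*At a zero of $f$*, choose $j\in A$ with $\langle v,\mathcal O(j)\psi_*\rangle\ge1/\sqrt k$, and take $h=(0,1,j\nu)$. Then $\|h\|\le2$, and at $x+sh$ we have $\rho=s$ and $\omega=j$. The argument of $\Psi$ lies in $\partial I^k$. Hence

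$$\langle v,f(p,x+sh)\rangle\ge\frac s2\cdot\frac1{2\sqrt k}.$$

*At a point of $\Omega$ with $|\omega|>8k+1$*, the map $\hat\Psi$ is locally a fixed rotation of $\Psi(\theta)$. The estimates following (2.10) apply when $\eta$ is small.

*At a point of $\Omega$ with $|\omega|\le8k+1$*, we have $|u_2|\le\rho/3$, so assertion 3 of Proposition 2.1 applies. For a vector $h$ which does not move $u_2$,

$$R|\Delta\omega|\le K_1\|h\|s,\qquad K_1=2K(8k+1).\tag{3.1}$$

Put $\beta=\big(4L_1(1+K_1K)\big)^{-1}$. This number is independent of $\eta$ and $\nu$. As before, let $v'$ be the component of $v$ orthogonal to $\psi$.

If $|v'|\le\beta$, use assertion 2 with the sign of $\langle v,\psi\rangle$. By (3.1), $R|\Delta\psi|\le L_1(1+K_1K)s$. Also $\langle\psi,\Delta\psi\rangle=o(s)$, because $\psi$ has unit length. Thus (2.10) gives

$$\langle v,\Delta f\rangle\ge s/4-o(s).$$

If $|v'|>\beta$, let $(b,\dot\omega)$ be the direction associated with $v'$. Let $h^0$ be the vector which assertion 1 assigns to $b$, and put

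$$h=h^0+(0,0,\nu\rho\dot\omega/R).$$

The added vector has norm at most $2\nu$. Since $R$ and $\theta$ do not depend on $\nu$, there is a constant $C_\eta$, independent of $\nu$ and of the point, such that

$$|R\,\Delta\theta-sb|\le(\eta+C_\eta\nu)s,\qquad|\Delta R|\le(\eta+C_\eta\nu)s.$$

Near our point $\rho$ does not depend on $u_2$. So (3.1) yields $|R\,\Delta\omega-s\dot\omega|\le K_1\eta s+o(s)$. Consequently

$$\langle v,\Delta f\rangle\ge\big(\kappa\beta^2-(L_1+1)(\eta+C_\eta\nu)-L_1K_1\eta\big)s-o(s).$$

Choose first $\eta$ and then $\nu$ so small that the coefficient exceeds $\kappa\beta^2/2$. All the vectors $h$ used are independent of $s$ and have norm at most $K$. This proves the theorem. ∎

We deduce a local converse of [13, Theorem 3.1]. Recall that if $G$ is pseudo-Lipschitz around a point $(p_0,\xi_0)$ of its graph, then there are $l$ and a neighbourhood $W$ of $\xi_0$ such that $G(p)\cap W\subset G(p')+l\|p-p'\|\bar B$ for $p,p'$ near $p_0$.

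COROLLARY 3.1. *Let $n\ge5$, and let $G:P\to\mathbb R^n$ have closed values and be pseudo-Lipschitz around $(p_0,\xi_0)$. There is an S-regular map $f:P\times\mathbb R^{n+2}\to\mathbb R^3$ such that, for $(p,\xi)$ near $(p_0,\xi_0)$ and all $u\in\mathbb R^2$,*

$$f(p,\xi,u)=0\iff\xi\in G(p)\ \text{ and }\ u=0.$$

*Proof.* Let $\pi$ be the radial retraction of $P$ onto a small closed ball about $p_0$; it is 2-Lipschitz. Take $W$ open. The map $p\mapsto G(\pi p)\cup(\mathbb R^n\setminus W)$ is Lipschitz, and its graph coincides with that of $G$ near $(p_0,\xi_0)$. Apply Theorem 3.1 to it. ∎

Proposition 2.2 shows that Theorem 3.1 fails for $k\le2$. We now show that one additional unknown does not suffice.

PROPOSITION 3.1. *If $k\ge2$, an S-regular map $\varphi:\mathbb R^N\to\mathbb R^k$ cannot vanish on a nonempty relatively open subset $W$ of a hyperplane $H$.*

*Proof.* Suppose it does. Use the Euclidean norm, and let $L$ be a Lipschitz constant of $\varphi$. By Lemmas 1.1 and 1.2, there is $\gamma>0$ such that $\varphi$ ascends along rays at rate $\gamma$ everywhere and satisfies (1.2). Fix orthonormal vectors $v,v'\in\mathbb R^k$.

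Let $h$ range over a countable dense subset of $\bar B$, and $j$ over the positive integers. The sets

$$\{x\in W\mid\langle v,\varphi(x+sh)\rangle\ge\gamma s/2\ \text{ for }0\le s\le1/j\}$$

are closed in $W$ and cover it. By Baire's theorem one of them has a relatively interior point $x_*$. The corresponding $h$ is not parallel to $H$. Hence there is a ball $B$ centred at $x_*$, with $B\cap H\subset W$, on one open half $B^+$ of which

$$0<|\varphi|\le\frac{2L}\gamma\langle v,\varphi\rangle.\tag{3.2}$$

Take $y_0\in B^+$ and put $\alpha=\langle v,\varphi(y_0)\rangle>0$. By (1.2) there are points $y_j$ with

$$\varphi(y_j)=\varphi(y_0)+j\frac{\gamma\alpha}{4L}v',\qquad\|y_{j+1}-y_j\|\le\frac\alpha{2L}.$$

Fix an integer $J>16L^2/\gamma^2$. If $y_0$ is close enough to $x_*$, then $y_0,\dots,y_J\in B$. Since $|\varphi(y_j)|\ge\alpha$, these points lie at distance at least $\alpha/L$ from $H$. So they all belong to $B^+$. Now (3.2) gives $|\varphi(y_J)-\varphi(y_0)|\le4L\alpha/\gamma$, contrary to the choice of $J$. ∎

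*Remark 3.1.* A hyperplane has property (J). For $k\ge3$ and $N\ge k+3$ it is therefore the zero set of a regular map $\mathbb R^N\to\mathbb R^k$, but of no S-regular one. Thus the solution sets alone distinguish the hypothesis of [13] from metric regularity.

## 4. APPLICATION: FIBRES OF LIPSCHITZ QUOTIENT MAPS

Taking $P=\{0\}$ in Theorem 2.1, we obtain

COROLLARY 4.1. *Let $k\ge3$ and $\dim X\ge k+3$. A nonempty closed set is a fibre of a Lipschitz quotient map $X\to\mathbb R^k$ if and only if it has property (J). In particular, every nonempty closed subset of such a fibre is again such a fibre.*

In infinite dimensions the condition is automatic for compact sets.

COROLLARY 4.2. *If $\dim X=\infty$ and $k\ge3$, every Lipschitz map $G:P\to X$ with compact values is the implicit map of a regular map $f:P\times X\to\mathbb R^k$.*

*Proof.* We show that every nonempty compact $Z\subset X$ has property (J) with $a=1/24$. It is nowhere dense, and after a translation we may start the path at $0$.

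For $j\in\mathbb Z$ choose a finite-dimensional subspace $F_j$ with $Z\subset F_j+\frac{2^j}{12}\bar B$. Choose unit vectors $v_j$ in the order $j=0,1,-1,2,\dots$, each at distance $1$ from the span of $F_{j-1}$, $F_j$ and the vectors already chosen. Let $\chi$ be the polygonal path with $\chi(3\cdot2^j)=2^jv_j$ and $\chi(0)=0$. It is 1-Lipschitz.

For $s\in[3\cdot2^j,6\cdot2^j]$, the point $\chi(s)$ is a combination of $v_j$ and $v_{j+1}$ with nonnegative coefficients $\alpha,\beta$ of sum at least $2^j$. Let $\beta$ be the coefficient of the vector chosen later. Then

$$d[\chi(s),F_j]\ge\max\{\beta,\alpha-\beta\}\ge2^j/3.$$

Hence $d[\chi(s),Z]\ge2^j/4\ge s/24$. ∎

*Remark 4.1.* We have not settled whether Theorem 2.1 holds for $k\le\dim X\le k+2$. Nor have we characterized the implicit maps of two regular equations, or all implicit maps of S-regular equations.

*Example 1.* Let $Z\subset\mathbb R^5$ be any nonempty compact set. By Theorem 3.1 there are three Lipschitz equations in seven unknowns, depending on $p\in\mathbb R$ and satisfying the hypotheses of [13, Theorem 3.1], whose solution set is $pZ\times\{(0,0)\}$. The solution is unique for $p=0$. For every other $p$ the solutions form a copy of $Z$.

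*Example 2.* Let $\Gamma\subset\mathbb R$ be a Cantor set obtained by repeatedly removing a fixed middle proportion. There is $c>0$ such that every interval of radius $r$ contains a point at distance at least $cr$ from $\Gamma$. Given $x=(x_1,\dots,x_N)$ with $N\ge2$, choose such points $\alpha_j$ and $\beta_j$ in the intervals of radius $2^j$ about $x_1$ and $x_2$, for all $j\in\mathbb Z$. Move the first two coordinates along

$$(\alpha_j,\beta_j)\to(\alpha_{j+1},\beta_j)\to(\alpha_{j+1},\beta_{j+1}),$$

keeping the others fixed. This stage has length at most $6\cdot2^j$ and stays at distance at least $c2^j$ from $\Gamma^N$. So $\Gamma^N$ has property (J). For $N\ge6$, a Lipschitz quotient map $\mathbb R^N\to\mathbb R^3$ can therefore have a totally disconnected fibre of Hausdorff dimension arbitrarily close to $N$.
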